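# Weight Decay in Min-Max Optimization with Hidden Structure: Collapse and a Sharp Depth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hidden convex-concave game, two players train nonlinear operators whose outputs meet in a convex-concave payoff. A quadratic penalty on the *outputs* is known to turn the cycles of gradient descent ascent (GDA) into convergence. We ask whether the usual penalty on the *parameters*, weight decay, does the same. For homogeneous operators the answer depends on the degree. Operators of degree at most two converge against a linear opponent, while quadratic operators on both sides can oscillate forever. When the common degree exceeds two, almost every safe initialization collapses to zero, in every bilinear game and for every positive decay rate. We then treat deep linear networks, whose outputs share weights. We show that the set of nearly balanced networks has finite volume once the depth exceeds $d_{\rm in}+d_{\rm out}$, so that in bilinear games almost every trajectory collapses or blows up. At any depth of at least three we obtain a sharp restriction on the ranks that can survive. Neither result depends on the hidden widths.

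## 1 Introduction

Gradient dynamics cycle in the simplest zero-sum games, and the classical remedy is a little regularization. Flokas, Vlatakis-Gkaragkounis and Piliouras [FVP21] extended this remedy to the non-convex non-concave games

$$\min_{\theta}\max_{\phi}\ L(F(\theta),G(\phi)),$$

where $L$ is convex-concave and each output has its own parameters. For bilinear $L$, GDA is recurrent [VFP19]. After $\frac\lambda2|F|^2-\frac\lambda2|G|^2$ is added, it converges from every initialization that can reach the regularized solution. Later work handles shared weights by preconditioning the dynamics [MSGP22, SVMP23], or by combining wide two-layer networks with strong convexity in the outputs [PV25].

Networks, however, are usually regularized through their weights. The two penalties agree for the linear critic in the Wasserstein GAN example of [FVP21], but they differ for deeper operators.

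> **Does weight decay stabilize GDA in hidden games, as output regularization does?**

**Our class of games.** We study continuous-time GDA with weight decay $\lambda>0$:

$$\dot\theta=-\nabla_\theta L(F(\theta),G(\phi))-\lambda\theta,\qquad \dot\phi=\nabla_\phi L(F(\theta),G(\phi))-\lambda\phi. \tag{1}$$

We first take the operators of [FVP21] and assume that they are homogeneous, with the degree playing the role of depth. We then take matrix-valued deep linear networks.

**Our results.** Consider $L=(x-1)(y-1)$ with $x=\theta^3$, $y=\phi^3$ and $\theta,\phi>0$. Plain GDA circles around $(1,1)$. For every $\lambda>0$, almost every trajectory instead converges to $(0,0)$, however close to $(1,1)$ it starts. The reason is that plain GDA preserves area in the coordinates $(1/\theta,1/\phi)$, and shrinking the weights *expands* this area.

*Scalar operators.* This example belongs to a trichotomy.

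| Degrees of the two players | Payoff | Almost every safe initialization |
|---|---|---|
| at most 2, and 1 | convex-concave | approaches the regularized solutions (Theorem 1) |
| 2 and 2 | nondegenerate bilinear | oscillates forever, for small $\lambda$ (Theorem 2) |
| equal and above 2 | bilinear or weakly curved | collapses to zero (Theorem 3) |

*Shared weights.* To a linear network of depth $a$ and a rank $r$ we attach the index

$$\chi(r)=r\,(d_{\rm in}+d_{\rm out}+1-a-r).$$

In a bilinear game, almost every bounded trajectory settles at ranks whose indices have nonnegative sum. Convergence to a nonzero limit requires a positive sum (Theorem 6), and for equal output shapes and ranks this condition is exact (Theorem 7). Thus two networks of equal depth $a\ge3$ and equal output shape can converge to a nonzero limit with positive probability, in some bilinear game, if and only if $a<d_{\rm in}+d_{\rm out}$. When $a>d_{\rm in}+d_{\rm out}$, almost every trajectory collapses or blows up in finite time (Theorem 5).

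*Relation to earlier work.* In minimization, weight decay induces a non-convex penalty on deep networks [DKS21], makes the origin a local minimum [ZLM22], and makes low-rank regions absorbing [WJ23]. Collapse is avoidable there, because gradient flow cannot reach the origin from a point with smaller regularized loss. In our games the origin attracts almost everything.

Volume preservation in hidden bilinear games is due to [VFP19], and volume expansion as a source of instability in games appears in [CP19]. Absorbing weight decay into an exponential rescaling is in the spirit of [LA20]. Riemannian volumes on the exactly balanced manifold of a linear network are computed in [CMV22, MY25]. We need a different quantity, the Lebesgue volume of all networks with bounded imbalance. Our sharpness construction uses the eigenvalue expansion of [WC23, Proposition 3.1]. To our knowledge, the collapse theorems, the volume bound and the rank restriction are new.

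**Organization.** Section 2 sets up the model. Section 3 states the results, Section 4 applies them, and Section 5 lists what remains open. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The symbol $\operatorname{vol}$ and the words "almost every" refer to Lebesgue measure. Positive constants $c,C$ may change from line to line.

### 2.2 Hidden games with weight decay

The payoff $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is $C^2$ and convex-concave. Its stationary points form the set $\operatorname{Solution}(L)$ of *von Neumann solutions*. We call $L$ *bilinear* if it is affine in each of its two arguments. Put $u=(x,y)$, $w=(\theta,\phi)$ and $h=(-\nabla_xL,\nabla_yL)$. Convex-concavity gives

$$\langle h(u)-h(u'),u-u'\rangle\le0. \tag{2}$$

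With $J_F,J_G$ the Jacobians of the operators, the *curvature* is

$$\kappa(w)=\operatorname{tr}(J_F^\top\nabla^2_{xx}L\,J_F)-\operatorname{tr}(J_G^\top\nabla^2_{yy}L\,J_G)\ \ge0 .$$

It vanishes for bilinear games. A trajectory *collapses* if it exists for all $t\ge0$ and $w(t)\to0$.

Until Section 3.3, each output is $u_\nu=f_\nu(w_\nu)$ for $1\le\nu\le n+m$, with disjoint parameter blocks $w_\nu$. Each $f_\nu$ is $C^2$, not identically zero, and homogeneous of *degree* $a_\nu>0$: that is, $f_\nu(cw)=c^{a_\nu}f_\nu(w)$ for $c>0$. By Taylor expansion at the origin, such an operator is linear, is a quadratic form, or has degree above two. Equation (1) reads

$$\dot w_\nu=h_\nu(u)\nabla f_\nu(w_\nu)-\lambda w_\nu .$$

### 2.3 Reparametrization

A *gradient line* of $f$ is a maximal nonconstant solution $\gamma:(T^-,T^+)\to\mathbb R^d$ of $\gamma'=\nabla f(\gamma)$.

**Definition 1** ([FVP21]). An initialization is *safe* if, for some $u^\circ\in\operatorname{Solution}(L)$, each $w_\nu(0)$ lies on a gradient line along which $f_\nu$ takes the value $u^\circ_\nu$.

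Without decay, each block stays on its gradient line [FVP21, Lemma 1]. With decay, it stays on a shrinking copy of that line.

**Lemma 1.** *Suppose that $w_\nu(0)=\gamma_\nu(s_\nu(0))$ for a gradient line $\gamma_\nu$. As long as the solution of (1) exists,*

$$w_\nu(t)=e^{-\lambda t}\gamma_\nu(s_\nu(t)),\qquad\text{where}\qquad \dot s_\nu=e^{-(a_\nu-2)\lambda t}\,h_\nu(u(t)).$$

We call the $s_\nu$ *clocks*.

**Lemma 2.** *Fix a gradient line for each operator. The map $s(0)\mapsto s(t)$ is injective where defined, with Jacobian determinant $\exp(-\int_0^t\kappa)$. Moreover, consider a Borel set of initializations at which every $\nabla f_\nu$ is nonzero. If it meets each product of gradient lines in a null set of clocks, then it is null.*

## 3 Learning with Weight Decay

### 3.1 Shallow operators

Let $R_\nu(z)=\min\{|w|^2/2:f_\nu(w)=z\}$, with value $+\infty$ outside the range of $f_\nu$. This function is convex for degrees one and two. On the product $\mathcal U$ of the ranges, define

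$$L_\lambda(u)=L(u)+\lambda\sum_{\nu\le n}R_\nu(u_\nu)-\lambda\sum_{\nu>n}R_\nu(u_\nu).$$

**Theorem 1** (Convergence). *Let the minimizer's operators have degree at most two and the maximizer's have degree one. Suppose that $L$ has a solution in the interior of $\mathcal U$. For every $\lambda>0$ and almost every initialization, $u(t)$ approaches the nonempty set of saddle points of $L_\lambda$. These saddle points approach $\operatorname{Solution}(L)$ uniformly as $\lambda\to0$.*

**Theorem 2** (Oscillation). *Let all operators have degree two, and let $L=(x-p)^\top A(y-q)$ with $A$ invertible. Suppose that $(p,q)\in\mathcal U$ has no zero coordinate. For all small $\lambda>0$ and almost every initialization, the trajectory is bounded and the time average of $u(t)$ converges to a saddle point of $L_\lambda$, but $u(t)$ does not converge.*

### 3.2 Deep operators

Above degree two, gradient lines reach infinity in finite clock time. By Lemma 1, a block can resist the factor $e^{-\lambda t}$ only if its clock approaches such an endpoint. By Lemma 2, too little volume is available there.

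**Theorem 3** (Collapse). *Let the smallest degree be $a>2$. Assume that all degrees are equal, or that all operators are harmonic. If*

$$\sup\kappa<(a-2)\lambda,$$

*then almost every safe initialization collapses. In particular, this holds in every bilinear game for every $\lambda>0$. In the harmonic case, almost every initialization is safe whenever $\operatorname{Solution}(L)\neq\emptyset$.*

Scalar-valued linear networks of any widths are harmonic, since they are affine in each weight.

Weight decay can also destroy convergence that was already present. Add $\varepsilon\log\cosh(x-1)-\varepsilon\log\cosh(y-1)$ to the example of the introduction. Plain GDA now converges from every positive initialization [FVP21, Theorem 5]. But $\sup\kappa\le C\varepsilon$, so almost all of these initializations collapse once $\lambda>C\varepsilon$.

### 3.3 Shared weights

Each player now owns finitely many *networks*

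$$X=W_a\cdots W_1,\qquad W_k\in\mathbb R^{d_k\times d_{k-1}},\qquad a\ge3,$$

and the entries of the matrices $X$ are its outputs. Depths and widths may vary between networks. For each network put

$$D=d_0+d_a,\qquad \chi(r)=r(D+1-a-r).$$

The gradients of different outputs generally fail to commute [LWLA22], so clocks are unavailable. We use instead the imbalances $Q_k=W_{k+1}^\top W_{k+1}-W_kW_k^\top$, which are conserved without decay [ACH18]. Let

$$\mathcal B_K=\{(W_1,\dots,W_a):\ \|Q_k\|\le K\text{ for all }k<a\}.$$

**Lemma 3.** *The rescaled flow $\Psi_t:w(0)\mapsto e^{\lambda t}w(t)$ preserves every $Q_k$ and has Jacobian determinant $\exp(-\int_0^t\kappa)$.*

The main estimate measures the room that $\mathcal B_K$ has near infinity.

**Theorem 4** (Volume of nearly balanced networks). *Let $d=\min(d_0,d_1)$. There is a constant $C$, depending only on $K$ and the architecture, such that for every Borel set $E\subset[0,\infty)^d$,*

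$$\operatorname{vol}\{W\in\mathcal B_K:\sigma(W_1)\in E\}\le C\int_E\ \prod_{j=1}^d(1+\sigma_j)^{D+1-a-2j}\,d\sigma .$$

*If $a>D$, then $\mathcal B_K$ has finite volume, and its part with $|W|\ge\rho$ has volume $O(\rho^{D-a})$.*

**Theorem 5** (Collapse with shared weights). *Let $L$ be bilinear and suppose that $\beta=\min_\nu(a_\nu-D_\nu)>0$, where $\nu$ ranges over the networks. For every $\lambda>0$, almost every trajectory collapses or blows up in finite time. Moreover, for each $\delta>0$, the initializations in a given bounded set for which $w(t)$ exists and $|w(t)|\ge\delta$ have volume $O(e^{-\beta\lambda t})$.*

Below this depth, part of a network may survive. For the next two statements, the maximizer may also own $m_0\ge0$ *plain variables*. These enter $L$ directly and have their own decay rate $\lambda_0\ge0$.

**Lemma 4.** *Along a bounded trajectory, each network has a* terminal rank *$r$. The first $r$ singular values of $W_1(t)$ are eventually bounded away from zero, and the others are $O(e^{-\lambda t})$. Every limit point of $X(t)$ has rank $r$.*

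**Theorem 6** (Rank law). *Given terminal ranks $r_\nu$, put $\Lambda=\lambda\sum_\nu\chi_\nu(r_\nu)+\lambda_0m_0$. For almost every initialization with a bounded trajectory:*

1. *$\displaystyle\Lambda+\liminf_{t\to\infty}\frac1t\int_0^t\kappa\ \ge0$.*
2. *If $L$ is bilinear, $w(t)$ converges, and some $r_\nu$ is positive, then $\Lambda>0$.*

**Theorem 7** (Sharpness). *Give each player one network and no plain variables. Let the networks have depths $a,b\ge3$, the same input and output dimensions, and all widths at least $r\ge1$. For any $\lambda>0$, the following are equivalent:*

1. *In some bilinear game, a set of initializations of positive measure converges to limits where both outputs have rank $r$.*
2. *$a+b<2(D+1-r)$.*

*When they hold, the set can be taken open. The game can also be chosen with a unique von Neumann solution, arbitrarily close to the limiting outputs.*

**Corollary 1.** *For two networks of equal depth $a\ge3$ and equal output shape, a nonzero limit is reached with positive probability in some bilinear game if and only if $a<D$.*

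Indeed, Theorem 7 with $r=1$ covers $a<D$. If $a\ge D$, then $\chi(r)\le0$ for all $r$ and Theorem 6 applies. For $d\times d$ outputs, full-rank pairs thus cease to be possible limits at depth $d+1$, and all nonzero pairs at depth $2d$.

## 4 Applications

**Wasserstein GANs.** The Gaussian example in [FVP21] has unregularized payoff $(\alpha_*^2-\alpha^2)v$, with $\alpha_*\neq0$. The generator's operator $\alpha^2$ is quadratic and the critic $v$ is linear, so weight decay succeeds by Theorem 1.

Now write $\alpha=\alpha_1\alpha_2$ and $v=v_1v_2v_3v_4$. The players can express the same functions as before, but both operators have degree four. Almost every initialization is safe by Lemma 5 below. By Theorem 3, for every $\lambda>0$, the generator almost surely degenerates to a point mass.

**Constrained training.** Consider minimizing $\frac\lambda2|\theta|^2$ over a network subject to linear constraints $\mathcal A X=c$. The differential multiplier method [PB87] runs GDA on the Lagrangian. This is our system with $L=\langle y,\mathcal AX-c\rangle$, plain variables $y$, and $\lambda_0=0$.

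**Corollary 2.** *Let $1\le r\le\min_kd_k$. There is a system of constraints for which this method converges to a solution of rank $r$ with positive probability if and only if $a+r\le D$.*

An augmentation term $\frac\rho2|\mathcal AX-c|^2$ supplies the curvature $\kappa=\rho|\mathcal AJ_F|^2$. Theorem 6 then gives a lower bound on the $\rho$ needed to sustain a larger rank.

## 5 Discussion

Weight decay contracts volume in parameter space, but it also removes imbalance at twice its own rate. When the imbalance directions absorb more than the total contraction, the remaining directions must expand. The index $\chi$ records this balance.

Several cases remain open. We do not exclude finite-time blow-up in Theorem 5, although Theorem 3 excludes it almost surely for scalar outputs in games that have a solution. Theorems 1–3 do not cover every mixture of degrees. Finally, our proofs need continuous time and smooth operators, so they do not apply to finite step sizes or ReLU networks.

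## Appendix A. Background

> Besides the minimax theorem and Poincaré recurrence, the proofs use five standard facts.

**F1 (Liouville).** The flow of a time-dependent $C^1$ vector field $V$ is injective where defined, with Jacobian determinant $\exp\int_0^t\operatorname{div}V$.

**F2 (Barbalat [Kha02]).** If $\varphi$ is uniformly continuous and $\int_0^t\varphi$ has a finite limit, then $\varphi(t)\to0$.

**F3 (Singular values [Mui82]).** Lebesgue measure on $\mathbb R^{d_1\times d_0}$ gives the ordered singular values the density $c\prod_j\sigma_j^{|d_1-d_0|}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$.

**F4 (Eigenvalues [Kat95, Chapter II]).** An ordered eigenvalue of a $C^1$ symmetric matrix $P(t)$ is locally Lipschitz. Where it is differentiable, its derivative is $v^\top\dot Pv$ for some associated unit eigenvector $v$. Also, a simple eigenvalue of a real skew-symmetric matrix, with unit eigenvector $v$, moves by $\varepsilon\,\bar v^\top Ev+O(\varepsilon^2)$ under a perturbation $\varepsilon E$.

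**F5 (Normal stability [PSZ09, Theorem 2.1]).** Suppose that the equilibria of a $C^1$ vector field near $w^*$ form a $C^1$ manifold whose tangent space is the kernel of the Jacobian at $w^*$. Suppose that zero is a semisimple eigenvalue and all other eigenvalues have negative real part. Then every trajectory starting near $w^*$ converges to a nearby equilibrium. (If the kernel is trivial, this is ordinary linearized stability.)

## Appendix B. Preliminaries

> We verify the reparametrization and describe the ends of a gradient line.

**Proof of Lemma 1.** Drop the index $\nu$. Since $\nabla f$ is homogeneous of degree $a-1$, the curve $z=e^{-\lambda t}\gamma(s)$ satisfies

$$\dot z=-\lambda z+e^{-(a-1)\lambda t}h\,\nabla f(\gamma(s))=-\lambda z+h\,\nabla f(z).$$

By uniqueness, $z=w$ while $s\in(T^-,T^+)$. The clock stays finite on every compact time interval on which the solution exists. It cannot reach a finite endpoint, because $|\gamma|\to\infty$ there. ∎

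**Proof of Lemma 2.** Since $u_\nu=e^{-a_\nu\lambda t}f_\nu(\gamma_\nu(s_\nu))$, the clocks obey a closed $C^1$ system. Its divergence is

$$\sum_\nu e^{-(2a_\nu-2)\lambda t}|\nabla f_\nu(\gamma_\nu)|^2\,\partial_\nu h_\nu=\sum_\nu|\nabla f_\nu(w_\nu)|^2\,\partial_\nu h_\nu=-\kappa .$$

The first claim follows from F1. Near a point where no $\nabla f_\nu$ vanishes, use $C^1$ flow-box coordinates in each block. The products of gradient lines become coordinate slices, so Fubini's theorem and a countable cover give the second claim. ∎

**Lemma 5.** *Let $\gamma$ be a gradient line of an operator $f$ of degree $a>2$.*

1. *If $f\circ\gamma$ takes a positive value, then $T^+<\infty$. As $s\uparrow T^+$, we have $f(\gamma(s))\to\infty$ and $T^+-s\le C|\gamma(s)|^{2-a}$.*
2. *Otherwise $|\gamma|$ is nonincreasing, $T^+=\infty$, and $f(\gamma(s))\to0$ as $s\to\infty$.*

*The symmetric statements hold at $T^-$. Hence the image of $f\circ\gamma$ is $(0,\infty)$, $(-\infty,0)$ or $\mathbb R$, and in the last case both endpoints are finite. If $f$ is harmonic, almost every point lies on a gradient line with image $\mathbb R$.*

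**Proof.** Put $\varphi=f\circ\gamma$, which is strictly increasing, and $\rho=|\gamma|>0$. Euler's identity $\langle\gamma,\nabla f(\gamma)\rangle=a\varphi$ and Cauchy–Schwarz give

$$\rho\rho'=a\varphi,\qquad \Big(\frac{\varphi}{\rho^a}\Big)'=\frac{|\nabla f(\gamma)|^2-a^2\varphi^2/\rho^2}{\rho^a}\ge0 .$$

Once $\varphi$ is positive, we therefore have $\varphi\ge c\rho^a$ and $(\rho^{2-a})'\le-c$. Integration gives $T^+-s\le C\rho(s)^{2-a}$. Maximality gives $\rho\to\infty$, and so $\varphi\to\infty$.

If $\varphi$ is never positive, then $\rho$ is nonincreasing and $T^+=\infty$. Also $\int^\infty|\varphi|<\infty$, so $\varphi\to0$. Replacing $f$ by $-f$ treats $T^-$.

If $f$ is harmonic, its stationary points form a null set and its gradient flow preserves volume. By Poincaré recurrence, almost every point whose forward trajectory stays in a given closed ball is recurrent. No point of a gradient line is recurrent, since $\varphi$ is strictly increasing. So case 2 occurs on a null set, and the same holds for $-f$. ∎

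## Appendix C. Scalar Operators

### C.1 Shallow operators

> We adapt the Lyapunov function of [FVP21] to clocks that drift at constant speed. It proves convergence against a linear opponent. Against a quadratic opponent, volume preservation rules convergence out.

**Saddle points.** For $f_\nu=c_\nu^\top w$ we have $R_\nu(z)=z^2/(2|c_\nu|^2)$. For $f_\nu=\frac12w^\top M_\nu w$ and nonzero $z$ in its range, $R_\nu(z)=z/\mu$. Here $\mu$ is the largest eigenvalue of $M_\nu$ if $z>0$ and the smallest if $z<0$. A point $u^*$ is a saddle point of $L_\lambda$ exactly when

$$h_\nu(u^*)\in\lambda\,\partial R_\nu(u_\nu^*)\quad\text{for all }\nu. \tag{3}$$

Let $u^\circ=(p,q)\in\mathcal U$ be a solution of $L$. Restrict each player to the compact convex set on which the sum of its $R_\nu$ is at most $1+\sum_\nu R_\nu(u^\circ_\nu)$. The minimax theorem gives a saddle point $u^*=(x^*,y^*)$ of the restricted $L_\lambda$. From $L_\lambda(x^*,q)\le L_\lambda(p,y^*)$ and $L(x^*,q)\ge L(p,y^*)$ we obtain

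$$\sum_\nu R_\nu(u_\nu^*)\le\sum_\nu R_\nu(u^\circ_\nu). \tag{4}$$

The restrictions are thus inactive, and by convexity $u^*$ is a saddle point on $\mathcal U$. The same computation gives (4) for every saddle point.

**A Lyapunov function.** Fix a saddle point $u^*$, write $h^*=h(u^*)$, and put

$$B_\nu(z)=\lambda R_\nu(z)-\lambda R_\nu(u^*_\nu)-h_\nu^*(z-u_\nu^*)\ge0 .$$

For a linear block, $\dot u_\nu=|c_\nu|^2h_\nu-\lambda u_\nu$, and the component of $w_\nu$ orthogonal to $c_\nu$ decays. The function $H_\nu=(u_\nu-u_\nu^*)^2/(2|c_\nu|^2)$ satisfies

$$\dot H_\nu=(h_\nu-h^*_\nu)(u_\nu-u^*_\nu)-2B_\nu(u_\nu).$$

For a quadratic block, the gradient line is $\gamma_\nu(s)=e^{sM_\nu}\xi_\nu$. Outside a null set, $\xi_\nu$ has a nonzero projection on every eigenspace of $M_\nu$, and we assume this. Define

$$z_\nu=s_\nu-h_\nu^*t,\qquad H_\nu=\tfrac14|w_\nu|^2-u_\nu^*z_\nu .$$

Since $R_\nu$ is homogeneous of degree one, $h_\nu^*u_\nu^*=\lambda R_\nu(u^*_\nu)$. Using also $|w_\nu|^2/2\ge R_\nu(u_\nu)$, we get

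$$\dot H_\nu=(h_\nu-h^*_\nu)(u_\nu-u^*_\nu)+h_\nu^*u_\nu-\tfrac\lambda2|w_\nu|^2\le(h_\nu-h^*_\nu)(u_\nu-u^*_\nu)-B_\nu(u_\nu).$$

If $u_\nu^*=0$, then $H_\nu=|w_\nu|^2/4$. Otherwise $h^*_\nu=\lambda/\mu_\nu$, where $\mu_\nu$ is the extreme eigenvalue described above, which has the sign of $u_\nu^*$. Let $b_\nu>0$ be the squared norm of the projection of $\xi_\nu$ on its eigenspace. Then $|w_\nu|^2\ge b_\nu e^{2\mu_\nu z_\nu}$, so

$$H_\nu\ge\tfrac18|w_\nu|^2+\big(\tfrac18b_\nu e^{2\mu_\nu z_\nu}-u^*_\nu z_\nu\big).$$

The bracket tends to $+\infty$ as $|z_\nu|\to\infty$. Hence $H=\sum H_\nu$ is bounded below, and by (2),

$$\dot H\le-\Gamma(u),\qquad \Gamma(u)=-\langle h(u)-h^*,u-u^*\rangle+\sum_\nu B_\nu(u_\nu)\ge0 .$$

It follows that $w(t)$ is bounded, and so is $z_\nu(t)$ for each quadratic block with $u^*_\nu\ne0$.

**Proof of Theorem 1.** By F2, $\Gamma(u(t))\to0$. The maximizer's $B_\nu$ are positive definite quadratics, so $y(t)\to y^*$. Applying F2 to $\dot y$ gives $h_\nu(u(t))\to h^*_\nu$ for $\nu>n$. Thus every limit point $(\bar x,y^*)$ satisfies (3) for $\nu>n$.

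At such a point $\Gamma=0$, so

$$\langle\nabla_xL(\bar x,y^*)-\nabla_xL(x^*,y^*),\bar x-x^*\rangle=0 .$$

By convexity, $\bar x$ then minimizes $L(\cdot,y^*)-\langle\nabla_xL(x^*,y^*),\cdot\rangle$, so the two gradients are equal. Moreover, $B_\nu(\bar x_\nu)=0$ gives $h^*_\nu\in\lambda\partial R_\nu(\bar x_\nu)$. Hence (3) also holds for $\nu\le n$, and every limit point is a saddle point.

By (4), the saddle points are bounded uniformly in $\lambda$. Any limit $(\bar x,\bar y)$ of them as $\lambda\to0$ is a saddle point of $L$ on $\mathcal U$. By interchangeability, so is $(p,\bar y)$, with the same value. As $p$ is interior, it minimizes $L(\cdot,\bar y)$ over $\mathbb R^n$, and therefore so does $\bar x$. The maximizer is unconstrained, so $(\bar x,\bar y)\in\operatorname{Solution}(L)$. ∎

**Proof of Theorem 2.** The map $h$ is affine and invertible. Define $u^*$ by $h_\nu(u^*)=\lambda R'_\nu(u_\nu^\circ)$. For small $\lambda$, its coordinates have the same signs as those of $u^\circ$, so (3) holds. Thus $w$ and all $z_\nu$ are bounded. Since $\dot z=h(u)-h(u^*)$, the time average of $u$ tends to $u^*$.

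Every eigenvalue $\mu\ne\mu_\nu$ of $M_\nu$ satisfies $\mu/\mu_\nu<1$. Expanding in eigenspaces therefore gives

$$u_\nu(t)=\tfrac12b_\nu\mu_\nu e^{2\mu_\nu z_\nu(t)}+o(1).$$

If $u(t)$ converges, its limit is $u^*$. Then $z(t)$ converges to a point $z^*$ that depends on the gradient lines but not on $s(0)$. By Lemma 2, the map $s(0)\mapsto z(t)$ preserves volume. By Fatou's lemma, the set of $s(0)$ with $z(t)\to z^*$ has volume at most that of any ball around $z^*$, so it is null. The second part of Lemma 2 completes the proof. ∎

### C.2 Deep operators

> A time-dependent version of the Lyapunov function of [FVP21] keeps the clocks in a bounded box. A surviving trajectory must stay in an exponentially thin layer along the boundary of that box.

**Proof of Theorem 3.** The last assertion follows from Lemma 5. The Jacobian of (1) at the origin is $-\lambda I$, so the collapsing initializations form an open set containing $\{\max_\nu|w_\nu|<\delta\}$ for some $\delta>0$. The safe set is open as well.

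By Lemma 2, it suffices to work on one product of gradient lines that is safe for some $u^\circ$. In the harmonic case we may assume that all these lines have image $\mathbb R$.

*Step 1: the clocks stay bounded.* Put $\alpha_\nu=(a_\nu-2)\lambda$. Let $T_\nu=T_\nu^+$ if $u_\nu^\circ>0$ and $T_\nu=T^-_\nu$ if $u^\circ_\nu<0$. These endpoints are finite by safety and Lemma 5. Define

$$\tau_\nu=e^{\alpha_\nu t}u^\circ_\nu(T_\nu-s_\nu)\ge0,\qquad H=\sum_\nu\Big(\frac{|w_\nu|^2}{2a_\nu}+\tau_\nu\Big),$$

with $\tau_\nu=0$ when $u_\nu^\circ=0$. Euler's identity, Lemma 1 and (2) give

$$\dot H=\langle h(u),u-u^\circ\rangle-\sum_\nu\frac{\lambda|w_\nu|^2}{a_\nu}+\sum_\nu\alpha_\nu\tau_\nu\le(\max_\nu\alpha_\nu)H .$$

So solutions exist for all $t\ge0$.

Suppose that the degrees are equal. Then $|u_\nu^\circ|\,|T_\nu-s_\nu(t)|\le H(0)$ whenever $u^\circ_\nu\ne0$. If $u^\circ_\nu=0$, the line has image $\mathbb R$ by safety, so its clock interval is bounded. In the harmonic case all clock intervals are bounded.

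Fix a compact box $B$ of initial clocks. In both cases there is a bounded box $I=\prod I_\nu$, with $I_\nu\subset(T^-_\nu,T^+_\nu)$, that contains $s(t)$ for all $s(0)\in B$ and $t\ge0$.

*Step 2: the survivors have no volume.* Let $S\subset B$ be the set of initial clocks that do not collapse. By Lemma 1, its image at time $t$ lies in

$$\{s\in I:\ \max_\nu|\gamma_\nu(s_\nu)|\ge\delta e^{\lambda t}\}.$$

On the bounded interval $I_\nu$, the curve $\gamma_\nu$ can be large only near a finite endpoint. By Lemma 5, the displayed set therefore has volume $O(e^{-(a-2)\lambda t})$. Lemma 2 gives

$$e^{-t\sup\kappa}\operatorname{vol}S\le Ce^{-(a-2)\lambda t}.$$

Letting $t\to\infty$ shows that $\operatorname{vol}S=0$. ∎

## Appendix D. Shared Weights

### D.1 The volume bound

> We integrate over one layer at a time. The exponents telescope, which is why the hidden widths disappear.

**Proof of Lemma 3.** Let $U=\mp\nabla_XL$, with the sign determined by the owner of $X$. Then

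$$\dot W_k=(W_a\cdots W_{k+1})^\top U\,(W_{k-1}\cdots W_1)^\top-\lambda W_k .$$

The terms containing $U$ in $\dot W_kW_k^\top$ and $W_{k+1}^\top\dot W_{k+1}$ coincide. Hence $\dot Q_k=-2\lambda Q_k$, and $\Psi_t$ preserves $Q_k$. Each output is affine in each single weight, so the divergence of (1) is $-\kappa-\lambda\dim w$. Rescaling cancels the second term, and F1 applies. ∎

With plain variables, we rescale them by $e^{\lambda_0t}$ and the lemma is unchanged.

The next estimate has the exponent of the Wishart density, but it holds uniformly up to singular $S$, and also for $m<n$.

**Lemma 6.** *Let $K\ge1$ and let $S\succeq0$ be an $n\times n$ matrix. Then*

$$\operatorname{vol}\{W\in\mathbb R^{m\times n}:\|W^\top W-S\|\le K\}\le C_{m,n,K}\,\det(I+S)^{(m-n-1)/2}.$$

**Proof.** By orthogonal invariance, take $S=\operatorname{diag}(s_1,\dots,s_n)$ with decreasing entries. Let $r$ be the number of $s_j\ge4nK$. For $k\le r$, the Gram matrix $G_k$ of the first $k$ columns satisfies

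$$G_k\succeq\tfrac12\operatorname{diag}(s_1,\dots,s_k)\succeq2nK\,I .$$

In particular, the set is empty unless $r\le m$.

Fix admissible columns $v_1,\dots,v_{j-1}$ and put $k=\min(j-1,r)$. Write $v_j=v'+v''$, where $v'$ lies in the span of $v_1,\dots,v_k$ and $v''$ is orthogonal to it. The vector $b=(\langle v_i,v_j\rangle)_{i\le k}$ lies in $[-K,K]^k$. Hence $v'$ ranges over a set of $k$-dimensional volume at most

$$(2K)^k(\det G_k)^{-1/2}\le C\prod_{i\le k}s_i^{-1/2},$$

and $|v'|^2=b^\top G_k^{-1}b\le K$.

If $j>r$, then $v''$ lies in a ball of bounded radius. If $j\le r$, it lies in the shell $s_j-2K\le|v''|^2\le s_j+K$ in dimension $m-j+1$. This shell has volume at most $Cs_j^{(m-j-1)/2}$.

Multiply these bounds over all columns. Each $s_i$ with $i\le r$ receives the exponent $\frac{m-i-1}2-\frac{n-i}2=\frac{m-n-1}2$. Finally, $\prod_{i\le r}s_i$ and $\det(I+S)$ agree up to constant factors. ∎

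**Proof of Theorem 4.** We may assume $K\ge1$. Put $\Delta_k=\det(I+W_k^\top W_k)=\det(I+W_kW_k^\top)$. If $\|Q_k\|\le K$, then each of $I+W_{k+1}^\top W_{k+1}$ and $I+W_kW_k^\top$ is at most $1+K$ times the other. So the constraints on the first $k$ layers make $\Delta_k$ comparable to $\Delta_1$.

Integrate over $W_a,W_{a-1},\dots,W_2$ in this order. By Lemma 6, the integral over $W_{k+1}$ contributes at most $C\Delta_1^{(d_{k+1}-d_k-1)/2}$. The product of these factors is at most

$$C\Delta_1^{(d_a-d_1-a+1)/2}\le C\prod_j(1+\sigma_j)^{d_a-d_1-a+1}.$$

The density in F3 is at most $C\prod_j(1+\sigma_j)^{d_0+d_1-2j}$. Multiplying the two bounds proves the inequality.

If $a>D$, all exponents are at most $-2$, and the first is $D-1-a$. The total volume is therefore finite, and the part with $\sigma_1\ge\rho$ has volume $O(\rho^{D-a})$. Since $\|W_{k+1}\|^2\le\|W_k\|^2+K$, we have $|W|\le C(1+\sigma_1)$, which gives the last claim. ∎

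**Proof of Theorem 5.** A bounded set of initializations lies in a product of sets $\mathcal B_K$. By Lemma 3, $\Psi_t$ preserves volume and maps into that product. If $|w(t)|\ge\delta$, then some rescaled network has norm at least $ce^{\lambda t}$. Theorem 4 bounds the volume of such points by $O(e^{-\beta\lambda t})$.

Choose $\delta$ so that the ball of radius $\delta$ is attracted to the origin. A trajectory that neither blows up nor collapses has $|w(t)|\ge\delta$ for every $t$, so its initialization lies in a null set. ∎

### D.2 The rank law

> Small singular values are absorbed at zero, as observed for minimization in [WJ23]. We show that they decay at the full rate $\lambda$. After rescaling, the trajectories with given terminal ranks then lie in a region of volume $O(e^{\Lambda t})$.

**Proof of Lemma 4.** Choose $K>0$ so that $\|Q_k(t)\|\le\varepsilon(t):=Ke^{-2\lambda t}$ for all $k$. Let $s(t)$ be an ordered eigenvalue of $P=W_1^\top W_1$. Since $\dot P=X^\top U+U^\top X-2\lambda P$ and $U$ is bounded, F4 gives, for almost every $t$,

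$$\dot s\le-2\lambda s+C|Xv|,$$

where $v$ is a unit eigenvector for $s$.

Put $z=W_1v$. Then $|z|^2=s$ and $W_2^\top W_2z=sz+Q_1z$. Hence $|W_2^\top W_2z|\le(s+\varepsilon)|z|$ and $|W_2z|^2\le(s+\varepsilon)s$. It follows that

$$|W_3W_2z|^2=|W_2^\top W_2z|^2+\langle W_2z,Q_2W_2z\rangle\le2(s+\varepsilon)^3 .$$

The remaining layers are bounded, so $\zeta=s+\varepsilon$ satisfies

$$\dot\zeta\le-2\lambda\zeta+C\zeta^{3/2}.$$

If $\zeta$ ever falls below $(\lambda/C)^2$, then $\dot\zeta\le-\lambda\zeta$ from that time on. In that case $\int^\infty\sqrt\zeta<\infty$, and Grönwall's inequality gives $\zeta=O(e^{-2\lambda t})$. Otherwise $\liminf s>0$.

At any limit point all $Q_k$ vanish, so $X^\top X=(W_1^\top W_1)^a$ and $X$ has rank $r$. ∎

**Proof of Theorem 6.** Fix the ranks $r_\nu$ and a positive integer $M$. Let $\Omega_t(M)$ be the set of rescaled points at which the plain variables have norm at most $Me^{\lambda_0t}$, and each network lies in $\mathcal B_{M^2}$ and satisfies

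$$e^{\lambda t}/M\le\sigma_j(W_1)\le Me^{\lambda t}\quad(j\le r_\nu),\qquad \sigma_j(W_1)\le M\quad(j>r_\nu).$$

Since $\sum_{j\le r}(D+2-a-2j)=\chi(r)$, Theorem 4 gives

$$\operatorname{vol}\Omega_t(M)\le C_Me^{\Lambda t}. \tag{5}$$

Let $S$ be the closed set of initializations with $|w(t)|\le M$ for all $t\ge0$ and $\Psi_t(w(0))\in\Omega_t(M)$ for all $t\ge M$. By Lemma 4, countably many such sets cover all bounded trajectories. So it suffices to treat one $S$.

*Part 1.* For $\eta>0$, let $S_t$ be the part of $S$ on which $\int_0^t\kappa\le-(\Lambda+\eta)t$. Lemma 3 and (5) give $\operatorname{vol}S_t\le C_Me^{-\eta t}$ for $t\ge M$. By Borel–Cantelli, almost every point of $S$ lies in $S_t$ for only finitely many integers $t$. Integer times suffice because $\kappa$ is bounded along the trajectory. Now let $\eta\to0$ along a sequence.

*Part 2.* Here $\kappa=0$, so by Part 1 it remains to treat $\Lambda=0$. Pick a network with positive terminal rank and set

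$$\Theta(w)=\frac{\langle U,X\rangle}{\lambda|W_1|^2}.$$

We have $\frac{d}{dt}\frac12|W_1|^2=\langle U,X\rangle-\lambda|W_1|^2$. The limit of a convergent trajectory is an equilibrium, so $\Theta(w(t))\to1$ along it. Since $L$ is bilinear, $U$ does not depend on this network's weights. Multiplying these weights by $c$ therefore multiplies $\Theta$ by $c^{a-2}$.

Fix a positive integer $N$. Let $\Omega'_t$ be the part of $\Omega_t(M)$ on which $e^{-1/(2N)}<\Theta<e^{1/(2N)}$, with $\Theta$ evaluated before rescaling. Dilate the chosen network by $e^{i/N}$ for $0\le i<N$. The $N$ images of $\Omega_t'$ are disjoint because $a-2\ge1$. Each has volume at least $\operatorname{vol}\Omega'_t$, and all lie in $\Omega_t(3M)$. By (5),

$$\operatorname{vol}\Omega_t'\le C_{3M}/N .$$

Every convergent initialization in $S$ lies in $\Psi_t^{-1}(\Omega'_t)$ for all large $t$. By Fatou's lemma, these initializations have volume at most $C_{3M}/N$. Let $N\to\infty$. ∎

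### D.3 Sharpness

> At a suitable equilibrium, $\lambda\chi(r)$ is the total damping of the directions that change the output. A strong coupling shares this damping equally among all oscillations.

**Proof of Theorem 7.** Condition 2 says that $\chi_1(r)+\chi_2(r)>0$, so it is necessary by Theorem 6. We now prove that it suffices.

*Step 1: one network.* Let $P$ denote the block matrix $\operatorname{diag}(I_r,0)$ of whichever shape is required. The function $\Phi(W)=\frac12|W|^2-\langle P,X\rangle$ is stationary at $W^*=(P,\dots,P)$. Perturb the $k$th layer by

$$E_k=\begin{pmatrix}A_k&B_k\\C_k&Z_k\end{pmatrix},\qquad A_k=S_k+N_k,$$

with $S_k$ symmetric and $N_k$ skew-symmetric. The Jacobian $J$ of $X$ at $W^*$ is given by

$$JE=\begin{pmatrix}\sum_kA_k&B_1\\C_a&0\end{pmatrix}.$$

The quadratic part of $\langle P,X\rangle$ is $\sum_{k<l}\operatorname{tr}(A_lA_k)+\sum_{k<a}\operatorname{tr}(B_{k+1}C_k)$. Hence the Hessian $\mathsf H$ of $\Phi$ satisfies

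$$
\begin{aligned}
\langle E,\mathsf HE\rangle={}&2\sum_k|S_k|^2-\Big|\sum_kS_k\Big|^2+\Big|\sum_kN_k\Big|^2+|B_1|^2+|C_a|^2\\
&+\sum_{k<a}|B_{k+1}-C_k^\top|^2+\sum_k|Z_k|^2 .
\end{aligned}
$$

Let $V=\ker J$. Its orthogonal complement consists of the perturbations with $A_1=\dots=A_a$ whose other blocks vanish, apart from $B_1$ and $C_a$. The formula shows that $\mathsf H$ preserves both $V$ and $V^\perp$.

On $V$, the Hessian is positive semidefinite. Its kernel there is given by $S_k=0$, $Z_k=0$ and $B_{k+1}=C_k^\top$. This is exactly the tangent space of the orbit

$$\mathcal O=\{(O_kPO_{k-1}^\top)_k:\ O_k\text{ orthogonal},\ O_0=I,\ O_a=I\}.$$

On this orbit, $X=P$ and $\nabla\Phi=0$.

The space $V^\perp$ has dimension $\ell=r(D-r)$. On it, $\mathsf H$ has the eigenvalues $2-a$, $a$ and $1$, with multiplicities $r(r+1)/2$, $r(r-1)/2$ and $r(D-2r)$. Its trace on $V^\perp$ is therefore $\chi(r)$.

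Choose an orthonormal basis $e_1,\dots,e_\ell$ of $V^\perp$ with $\langle e_j,\mathsf He_j\rangle=\chi(r)/\ell$. To do so, pick a unit vector attaining this average and repeat on its orthogonal complement. Note that $J$ maps $V^\perp$ bijectively onto the space $T$ of matrices with zero lower right block.

*Step 2: coupling.* Apply Step 1 to both networks, obtaining bases $(e_j)$ and $(e'_j)$. Let $\mathcal A$ be the invertible linear map that is the identity on $T^\perp$, preserves $T$, and satisfies $\langle J_1e_i,\mathcal AJ_2e'_j\rangle=j\,\delta_{ij}$. For $\omega>0$, set

$$L(X,Y)=\omega\langle X-P,\mathcal A(Y-P)\rangle-\lambda\langle P,X\rangle+\lambda\langle P,Y\rangle .$$

Its unique von Neumann solution is within $O(\lambda/\omega)$ of $(P,P)$. Equation (1) becomes

$$\dot\theta=-\omega J_F^\top\mathcal A(Y-P)-\lambda\nabla\Phi_1,\qquad \dot\phi=\omega J_G^\top\mathcal A^\top(X-P)-\lambda\nabla\Phi_2 .$$

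Every point of $\mathcal O_1\times\mathcal O_2$ is an equilibrium.

The Jacobian at $(W_1^*,W_2^*)$ preserves $V_1\oplus V_2$ and its orthogonal complement. On $V_1\oplus V_2$ it equals $-\lambda\operatorname{diag}(\mathsf H_1,\mathsf H_2)$, which is symmetric and negative semidefinite there, with kernel equal to the tangent space of $\mathcal O_1\times\mathcal O_2$.

On the complement it equals $\omega\mathsf S-\lambda\operatorname{diag}(\mathsf H_1,\mathsf H_2)$, where $\mathsf S$ is skew-symmetric. The eigenvalues of $\mathsf S$ are $\pm\mathrm ij$ for $1\le j\le\ell$. They are simple, with eigenvectors $(e_j,\mp\mathrm ie_j')/\sqrt2$. By F4, all eigenvalues of this block have real part

$$-\lambda\,\frac{\chi_1(r)+\chi_2(r)}{2\ell}+O(1/\omega),$$

which is negative for large $\omega$.

By the implicit function theorem, all nearby equilibria lie in a manifold whose dimension is that of the kernel. They therefore coincide locally with $\mathcal O_1\times\mathcal O_2$. By F5, an open set of initializations converges to this orbit, where both outputs equal $P$. ∎

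**Proof of Corollary 2.** The condition $a+r\le D$ says that $\chi(r)>0$, so it is necessary by Theorem 6.

For sufficiency, define $\mathcal A$ to vanish on $T^\perp$ and to send $Je_j$ to $j$ times the $j$th coordinate vector of $\mathbb R^\ell$. Impose the constraints $\omega\mathcal A(X-P)=0$. Since $P$ lies in $T$, the range of $\mathcal A^\top$, there is $y^*$ with $\omega\mathcal A^\top y^*=-\lambda P$. The dynamics are

$$\dot\theta=-\omega J_F^\top\mathcal A^\top(y-y^*)-\lambda\nabla\Phi,\qquad\dot y=\omega\mathcal A(X-P).$$

Step 2 now applies with $V_2=0$ and $\mathsf H_2=0$. ∎
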